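# Hoffman's Error Bounds, Uniform Hausdorff Strong Unicity, and the Depth of a Subspace

Claude

*Autonomous unpublished manuscript*

We study Chebyshev approximation of $\mathbb{R}^m$-valued functions on a finite set by a subspace $G$. We define an integer $d(G)$ from the dimensions of the restrictions of $G$, and prove Hoffman's error bound and Hausdorff strong unicity of order $2^{d(G)}$ with constants independent of the function being approximated. If $G$ is a complex subspace, or consists of $m\geq2$ copies of one scalar space, then some single function admits no smaller order. For every real subspace, uniform Hausdorff strong unicity of order one is equivalent to the validity of Abadie's constraint qualification for all functions outside $G$.

## 1. INTRODUCTION

Let $I$ be a set of $r$ points, let $|\cdot|$ be the Euclidean norm on $\mathbb{R}^m$, and give the space $C(I,\mathbb{R}^m)$ of functions from $I$ to $\mathbb{R}^m$ the norm $\|f\|=\max_{i\in I}|f(i)|$. Let $G$ be a subspace of real dimension $n$, and let $P_G(f)$ be the set of best approximations to $f$ from $G$. This set is *Hausdorff strongly unique of order* $\alpha\geq1$ if, for some $\gamma>0$,

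$$\|f-g\|^\alpha\geq\operatorname{dist}(f,G)^\alpha+\gamma\operatorname{dist}(g,P_G(f))^\alpha\qquad\text{for } g\in G. \tag{1}$$

If one $\gamma$ serves for all $f$, we call $P_G$ *uniformly* Hausdorff strongly unique of order $\alpha$.

Two classes of subspaces have a special role. We call $G$ *complex* if $\mathbb{R}^m=\mathbb{C}^{m/2}$ and $G$ is closed under multiplication by $\mathbf{i}=\sqrt{-1}$. We call $G$ *componentwise* if $m\geq2$ and $G$ consists of all functions whose $m$ components belong to one subspace $G_0$ of $C(I,\mathbb{R})$.

Newman and Shapiro [9] proved (1) for Haar subspaces, with $\alpha=1$ in the real case and $\alpha=2$ in the complex case. Order 2 for vector-valued Haar subspaces is in [1]. The set-valued notion is due to Li [8], and its uniform version was studied by Park [11]. For arbitrary $G$, Bartelt and Li [2] showed that (1) holds with $\alpha=1$ exactly when the quadratic inequalities defining $P_G(f)$ satisfy Abadie's constraint qualification. They also obtained a finite order for every $f$ from the error bound of Wang and Pang [14]. Later they proved that the least order for each $f$ is a power of two [3]. The recent error bounds of Yi, Li, and Pong [15] give the order $2^{\min\{n,r\}}$. Kobos and Lewicki [7] showed that a unique best approximation in complex $\ell_\infty^r$ need not be strongly unique of order 2.

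For $m\geq2$ these results concern one function at a time, and their constants depend on it. In contrast, the constant in Hoffman's theorem on linear inequalities [6] is independent of the right-hand side, so (1) holds uniformly when $m=1$.

This paper extends that uniformity to all $m$, and determines the order required by a given complex or componentwise subspace. In Section 2 we define the *depth* $d(G)$. For every real subspace we prove an error bound of order $2^{d(G)}$ whose constant depends only on $G$ (Theorem 6). Uniform Hausdorff strong unicity and Hölder continuity of $P_G$ follow (Corollary 7). Our main result (Theorem 10) states that, for complex or componentwise $G$,

$$\text{(1) holds for each } f\iff\text{(1) holds uniformly}\iff\alpha\geq2^{d(G)}.$$

For $m\geq2$ and $0<n<mr$, the least order valid for all real subspaces of dimension $n$ is $2^{\min\{n,r,mr-n\}}$ (Theorem 12). Finally, for every real subspace, we prove a uniform version of the characterization in [2] (Theorem 14 and Corollary 15).

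For real subspaces outside the two classes, $2^{d(G)}$ need not be the least order, as the case $m=1$ shows. For those subspaces we do not settle whether pointwise order $\alpha>1$ always implies uniform order $\alpha$.

## 2. CHAINS AND THE DEPTH OF A SUBSPACE

For $K\subset I$, let $G|_K$ be the space of restrictions to $K$, let $\rho(K)=\dim G|_K$, and put

$$G/K=\{g|_{I\setminus K}: g\in G,\ g|_K=0\}.$$

The restriction of $G/K$ to a set $B$ has dimension $\rho(K\cup B)-\rho(K)$. For pairwise disjoint sets $A,B,K$, define

$$\kappa(A,B\mid K)=\rho(K\cup A)+\rho(K\cup B)-\rho(K\cup A\cup B)-\rho(K),$$

omitting $K$ when it is empty. This number is symmetric in $A$ and $B$, and it is the codimension of $(G/(K\cup A))|_B$ in $(G/K)|_B$. It vanishes exactly when $(G/K)|_{A\cup B}$ is the product of its restrictions to $A$ and $B$. Moreover,

$$\kappa(A,B\cup B'\mid K)=\kappa(A,B\mid K)+\kappa(A,B'\mid K\cup B). \tag{2}$$

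Hence $\kappa$ is *monotone*: it does not increase when points of $A$ or $B$ are discarded or moved into $K$.

A nonempty set $B$ is *connected over* $K$ if $\kappa(A,B\setminus A\mid K)>0$ for each nonempty proper subset $A$ of $B$. It is a *block over* $K$ if, in addition,

$$0<\rho(K\cup B)-\rho(K)<m|B|.$$

The last condition is automatic for a connected set with at least two points. We omit "over $K$" when $K$ is empty.

**DEFINITION 1.** Let $B_1,\dots,B_s$ be disjoint subsets of $I$, and put $K_0=\emptyset$ and $K_j=B_1\cup\dots\cup B_j$. These sets form a *chain* for $G$ if each $B_j$ is a block over $K_{j-1}$ and

$$\kappa(B_j,B_{j+1}\mid K_{j-1})>0\qquad\text{for }1\leq j<s.$$

The *depth* $d(G)$ is the greatest length of a chain. For $\xi\in C(I,\mathbb{R}^m)$, let $d_G(\xi)$ be the greatest length of a chain with $\xi|_{B_1}\notin G|_{B_1}$. Either number is 0 if there is no such chain.

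*Remark.* Contraction and connectedness are standard notions for matroids and polymatroids. Other depth parameters built from them can be found in [5].

Along a chain, each of the monotone set functions $\rho(K)$, $|K|$, and $m|K|-\rho(K)$ increases strictly. Therefore

$$d(G)\leq\min\{n,r,mr-n\}. \tag{3}$$

We say that $\xi$ *can be interpolated on* $B$ if $\xi|_B\in G|_B$. This is a linear condition, so $\{\xi:d_G(\xi)\leq k\}$ is a subspace containing $G$ for each $k\geq0$. We abbreviate $d_{G/K}(\xi|_{I\setminus K})$ to $d_{G/K}(\xi)$.

**LEMMA 2.** (a) *If $A$ is connected over $K$, $B$ is connected over $K\cup A$, and $\kappa(A,B\mid K)>0$, then $A\cup B$ is connected over $K$.*

(b) *Let $A$ be connected, and let $B_1,\dots,B_s$ be a chain for $G/A$. Then $G$ has a chain of length $s$ whose first block is $B_1$ if $\kappa(A,B_1)=0$, and $A\cup B_1$ otherwise.*

*Proof.* (a) Suppose that nonempty sets $U,V$ partition $A\cup B$ and $\kappa(U,V\mid K)=0$. By monotonicity, $\kappa(U\cap A,V\cap A\mid K)=0$, so we may assume $A\subset U$. Then $\kappa(U\cap B,V\mid K\cup A)=0$, which forces $U=A$ and $V=B$. This contradicts the hypothesis.

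(b) Let $l\in\{0,\dots,s\}$ be the largest index with $\kappa(A,K_l)=0$. Then $\rho(U\cup V)=\rho(U)+\rho(V)$ for $U\subset A$ and $V\subset K_l$. Consequently $B_1,\dots,B_l$ is a chain for $G$, and $A$ is connected over $K_l$. If $l=s$, we are done.

Otherwise $\kappa(A,B_{l+1}\mid K_l)>0$ by (2), so $A\cup B_{l+1}$ is a block over $K_l$ by (a). Replace $B_{l+1}$ by this set. The conditions linking it to its neighbors follow from monotonicity, and all later conditions are unchanged. ∎

**LEMMA 3.** *Let $A$ be a block.*

(a) *If $\xi$ vanishes on $A$, or cannot be interpolated on $A$, then $d_{G/A}(\xi)\leq d_G(\xi)$.*

(b) *If $\xi$ cannot be interpolated on $A$, then $d_{G/A}(h)\leq d_G(\xi)-1$ for every $h\in G$.*

*Proof.* (a) Take a chain for $G/A$ with $\xi|_{B_1}\notin(G/A)|_{B_1}$, and apply Lemma 2(b). If $\kappa(A,B_1)=0$, then $(G/A)|_{B_1}=G|_{B_1}$, so $\xi$ cannot be interpolated on the first block. Otherwise the first block is $A\cup B_1$, and either hypothesis excludes interpolation of $\xi$ on it.

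(b) The chain consisting of $A$ alone gives $d_G(\xi)\geq1$. If $B_1,\dots,B_s$ is a chain for $G/A$ with $h|_{B_1}\notin(G/A)|_{B_1}$, then $\kappa(A,B_1)>0$. Thus $A,B_1,\dots,B_s$ is a chain for $G$, and $s+1\leq d_G(\xi)$. ∎

The next lemma is a converse to Lemma 3(b).

**LEMMA 4.** *Let $d_G(\xi)\geq s\geq1$. There is a set $Z$, minimal among the sets on which $\xi$ cannot be interpolated, such that all $z\in G$ outside a proper subspace of $G$ satisfy*

$$z|_Z\neq0\qquad\text{and}\qquad d_{G/Z}(z)\geq s-1. \tag{4}$$

*Proof.* Take a chain $B_1,\dots,B_s$ with $\xi|_{B_1}\notin G|_{B_1}$, and a minimal set $Z\subset B_1$ on which $\xi$ cannot be interpolated. The functions in $G$ that violate (4) are those with $z|_Z=0$ if $s=1$, and those with $d_{G/Z}(z)\leq s-2$ if $s\geq2$. They form a subspace, so it suffices to find one $z$ satisfying (4). Since $B_1$ is a block, $\rho(Z)>0$. This settles the case $s=1$.

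Let $s\geq2$. Partition $(B_1\cup B_2)\setminus Z$ into sets $D\supset B_2$ and $R$ such that $\kappa(D,R\mid Z)=0$ and $D$ is as small as possible. We allow $R$ to be empty.

We claim that $D$ is connected over $Z\cup R$. Suppose that nonempty sets $D_1,D_2$ partition $D$ and $\kappa(D_1,D_2\mid Z\cup R)=0$. Then $\kappa(D_1\cap B_2,D_2\cap B_2\mid B_1)=0$, so we may assume $B_2\subset D_1$. By (2), $\kappa(D_1,R\cup D_2\mid Z)=0$, contrary to the choice of $D$.

The claim and monotonicity show that $D,B_3,\dots,B_s$ is a chain for $G/(Z\cup R)$. We now apply Lemma 2(b) to the points of $R$, one at a time. Since $\kappa(\{i\},D\mid Z\cup R')=0$ for $i\in R$ and $R'\subset R\setminus\{i\}$, the first block never changes. Hence $G/Z$ has a chain of length $s-1$ beginning with $D$.

Finally, $B_1\cup B_2$ is connected by Lemma 2(a), so (2) gives $\kappa(D,Z)=\kappa(D,Z\cup R)>0$. Thus some $z\in G$ has $z|_D\notin(G/Z)|_D$, and this $z$ satisfies (4). ∎

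## 3. DEPTH VERSUS HOFFMAN'S ERROR BOUNDS

In this section $G$ is any real subspace. Write $\langle w,g\rangle=\sum_i\langle w(i),g(i)\rangle$ and $\|g\|_2=\langle g,g\rangle^{1/2}$.

Taking one square root at each step of a reduction is familiar from [12, 14], and grouping coordinates by the size of their weights is familiar from [13]. In the next lemma the weights are Lagrange multipliers, and the estimate does not depend on how large they are.

**LEMMA 5.** *For each integer $N\geq0$ and each $M>0$ there is a constant $C=C(G,N,M)$ with the following property. Let $0<\theta\leq1$, $v\in G$, and $w,\xi_0,\dots,\xi_N\in C(I,\mathbb{R}^m)$. Put $e=v-\sum_k\xi_k$, and assume that*

(a) *$|\langle w,g\rangle|\leq M\|g\|$ for $g\in G$;*

(b) *$d_G(\xi_k)\leq k$ and $\|\xi_k\|\leq M\theta^{2^k}$ for $0\leq k\leq N$;*

(c) *$4\langle w(i),e(i)\rangle+|w(i)|\,|e(i)|^2\leq0$ for $i\in I$.*

*Then $\langle w,v\rangle\leq C\theta$.*

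*Proof.* We use induction on $|I|$, the empty set being trivial. The letter $C$ denotes constants depending only on $G,N,M$. If all of $G$ vanishes at a point, deleting that point preserves (a)–(c) and $\langle w,v\rangle$. We may therefore assume that there is no such point, and also that $\langle w,v\rangle\geq0$. Since $I$ has finitely many subsets, every element of any $G|_K$ extends to an element of $G$ with at most $C$ times its norm.

If $\xi_k\in G$, put $\Lambda_k=0$. Otherwise let $\Lambda_k$ be the largest $\Lambda\geq0$ such that $\xi_k$ cannot be interpolated on $\{i:|w(i)|\geq\Lambda\}$. In both cases some $g\in G$ with $\|g\|\leq C\|\xi_k\|$ agrees with $\xi_k$ wherever $|w(i)|>\Lambda_k$. Hence

$$|\langle w,\xi_k\rangle|\leq|\langle w,g\rangle|+|\langle w,\xi_k-g\rangle|\leq C(1+\Lambda_k)\theta^{2^k}.$$

Fix $k$ maximizing $(1+\Lambda_k)\theta^{2^k}$. Summing (c), we obtain

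$$\langle w,v\rangle+\frac14\sum_{i\in I}|w(i)|\,|e(i)|^2\leq C(1+\Lambda_k)\theta^{2^k}. \tag{5}$$

If $\Lambda_k\leq1$, this proves the lemma.

Suppose that $\Lambda_k>1$. Let $A$ be a minimal subset of $\{i:|w(i)|\geq\Lambda_k\}$ on which $\xi_k$ cannot be interpolated. It is connected, because otherwise interpolants on two parts of $A$ could be combined. Also, $G|_A$ is neither zero nor the whole space. Thus $A$ is a block, and (5) gives

$$|e(i)|\leq C\theta^{2^{k-1}}\qquad\text{for }i\in A. \tag{6}$$

For each $j$ such that $\xi_j$ can be interpolated on $A$, subtract an interpolant of norm at most $C\|\xi_j\|$ from both $\xi_j$ and $v$. This preserves $e$ and the depths, and changes $\langle w,v\rangle$ by at most $C\theta$. After enlarging $M$ by a fixed factor, we may therefore assume that each $\xi_j$ either vanishes on $A$ or cannot be interpolated there.

Let $l$ be the least index of the second kind. Then $1\leq d_G(\xi_l)\leq l\leq k$. By (6), $|v(i)|\leq C\theta^{2^{l-1}}$ on $A$. Choose $h\in G$ with $h|_A=v|_A$ and $\|h\|\leq C\theta^{2^{l-1}}$. Lemma 3 gives

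$$d_{G/A}(h)\leq l-1\qquad\text{and}\qquad d_{G/A}(\xi_j)\leq j\quad\text{for all }j.$$

Replace $v$ by $v-h$ and $\xi_{l-1}$ by $\xi_{l-1}-h$, and restrict all functions to $I\setminus A$. The new data satisfy (a)–(c) for $G/A$, with $M$ replaced by $C$. There are only finitely many possible sets $A$, so induction gives $\langle w,v-h\rangle\leq C\theta$. Since $|\langle w,h\rangle|\leq C\theta$ by (a), the proof is complete. ∎

For $f\in C(I,\mathbb{R}^m)$ and radii $R_i\geq0$, let $S$ be the set of $g\in G$ satisfying

$$|f(i)-g(i)|\leq R_i\qquad\text{for }i\in I. \tag{7}$$

Put $R=\max_iR_i$ and $\varepsilon(x)=\max_i(|f(i)-x(i)|-R_i)_+$.

**THEOREM 6.** *There is a constant $\lambda$, depending only on $G$, such that for every $\alpha\geq2^{d(G)}$ and every consistent system* (7),

$$\operatorname{dist}(x,S)\leq\lambda\,(R+\varepsilon(x))^{1-1/\alpha}\,\varepsilon(x)^{1/\alpha}\qquad\text{for }x\in G. \tag{8}$$

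*Proof.* Write $d=d(G)$ and $\varepsilon=\varepsilon(x)$. We may assume that $\varepsilon>0$ and, by scaling, that $R+\varepsilon=1$.

Increase every radius by $\tau\in(0,\varepsilon)$. Let $y$ be the solution of the enlarged system nearest to $x$ in the norm $\|\cdot\|_2$, and put $v=x-y\neq0$. The enlarged system satisfies Slater's condition. Hence there are $\mu_i\geq0$, vanishing unless $|y(i)-f(i)|=R_i+\tau$, such that

$$\frac{\langle v,g\rangle}{\|v\|_2}=\sum_{i\in I}\mu_i\langle y(i)-f(i),g(i)\rangle\qquad\text{for }g\in G. \tag{9}$$

Put $w(i)=\mu_i(y(i)-f(i))$. Then condition (a) of Lemma 5 holds with $M=\sqrt r$.

Choose $\xi$ with $\|\xi\|\leq\varepsilon$ and $|x(i)-\xi(i)-f(i)|\leq R_i$ for all $i$, and put $e=v-\xi$. If $\mu_i>0$, then $|y(i)-f(i)+e(i)|\leq|y(i)-f(i)|$, that is,

$$2\langle y(i)-f(i),e(i)\rangle+|e(i)|^2\leq0.$$

Since $|w(i)|\leq2\mu_i$, this gives (c). Condition (b) holds with $N=d$, $\theta=\varepsilon^{2^{-d}}$, $\xi_d=\xi$, and all other $\xi_k=0$. Therefore

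$$\|x-y\|\leq\|v\|_2=\langle w,v\rangle\leq C\varepsilon^{2^{-d}}\leq C\varepsilon^{1/\alpha}.$$

As $\tau\to0$, the points $y$ have a cluster point in $S$, and (8) follows. ∎

**COROLLARY 7.** *Let $\alpha\geq2^{d(G)}$. Then $P_G$ is uniformly Hausdorff strongly unique of order $\alpha$. Moreover, for $\|f\|,\|f'\|\leq1$, the Hausdorff distance between $P_G(f)$ and $P_G(f')$ is at most $3\lambda\|f-f'\|^{1/\alpha}$.*

*Proof.* Take $R_i=R=\operatorname{dist}(f,G)$ in (8). For $g\in G$ we get

$$\operatorname{dist}(g,P_G(f))^\alpha\leq\lambda^\alpha\|f-g\|^{\alpha-1}(\|f-g\|-R)\leq\lambda^\alpha(\|f-g\|^\alpha-R^\alpha). \tag{10}$$

This is (1) with $\gamma=\lambda^{-\alpha}$. If $\|f\|,\|f'\|\leq1$ and $g\in P_G(f')$, then $\|f-g\|\leq3$ and $\|f-g\|-R\leq2\|f-f'\|$. The second assertion now follows from (10) and symmetry. ∎

## 4. POINTWISE VERSUS UNIFORM HAUSDORFF STRONG UNICITY

We now construct one function that requires the order $2^{d(G)}$. Note that if $G$ is complex or componentwise, then so is $G/Z$.

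**LEMMA 8.** *Let $G$ be complex or componentwise, and let $Z$ be a minimal set on which $\xi$ cannot be interpolated. Let $W$ be the set of functions $w\perp G$ that vanish outside $Z$ and satisfy $\langle w,\xi\rangle>0$. For $w\in W$, define $L_w:G\to\mathbb{R}^Z$ by $L_wg=(\langle w(i),g(i)\rangle)_{i\in Z}$.*

(a) *Each $w\in W$ has no zero on $Z$, and the range of $L_w$ consists of all vectors with sum zero.*

(b) *There are $w^+,w^-\in W$ with $\ker L_{w^+}+\ker L_{w^-}=G$.*

*Proof.* The set $W$ is nonempty because $\xi|_Z\notin G|_Z$. By minimality of $Z$, a function orthogonal to $G$ and supported on a proper subset of $Z$ is orthogonal to $\xi$. In particular, $w\in W$ has no zero on $Z$.

We claim that a scalar function $\beta$ on $Z$ with $\beta w\perp G$ is constant. Here $\beta$ is real-valued, or complex-valued if $G$ is complex. Fix $i,j\in Z$, and put $b=\overline{\beta(i)-\beta(j)}$. Both $b(\beta-\beta(i))w$ and $b(\beta-\beta(j))w$ are orthogonal to $G$ and have a zero on $Z$, so they are orthogonal to $\xi$. Subtracting gives $|b|^2\langle w,\xi\rangle=0$, which proves the claim. Thus the orthogonal complement of the range of $L_w$ consists of the constant vectors, and (a) follows.

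To prove (b) for complex $G$, take $w^\pm=(1\pm\mathbf{i}\eta)w$, with $\eta>0$ so small that $w^\pm\in W$. A real linear functional on $G$ that vanishes on both kernels has the form

$$g\mapsto\langle\beta^+w^+,g\rangle=\langle\beta^-w^-,g\rangle$$

with real functions $\beta^\pm$ on $Z$. By the claim, $(\beta^+-\beta^-)+\mathbf{i}\eta(\beta^++\beta^-)$ is constant. Hence $\beta^+$ is constant and the functional is zero.

For componentwise $G$, some component of $\xi$ cannot be interpolated on $Z$ by $G_0$. So there is a real function $\sigma\perp G_0$, supported on $Z$, with $p=\sum_i\sigma(i)\xi(i)\neq0$. Since $m\geq2$, there are linearly independent $a^+,a^-\in\mathbb{R}^m$ with $\langle a^\pm,p\rangle>0$. Put $w^\pm=\sigma a^\pm$. The kernel of $L_{w^\pm}$ contains $g_0a$ for all $g_0\in G_0$ and $a\perp a^\pm$. These functions together span $G$. ∎

**LEMMA 9.** *Let $G$ be complex or componentwise, and let $d_G(\xi)\geq s\geq1$. There are a nonempty set $J\subset I$, unit vectors $u(i)$ for $i\in J$, a constant $c>0$, and functions $g_t\in G$ for small $t>0$, such that*

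(a) *if $g\in G$ and $|u(i)-g(i)|\leq1$ for all $i\in J$, then $g|_J=0$;*

(b) *$|u(i)-t\xi(i)-g_t(i)|\leq1-ct$ for $i\in J$;*

(c) *$g_t\to0$ as $t\to0$, and $\max_{i\in J}|g_t(i)|\geq ct^{2^{-s}}$.*

*Proof.* Take $Z$ from Lemma 4. The two kernels in Lemma 8(b) cannot both lie in one proper subspace of $G$. Hence there are $w\in W$ and $z\in\ker L_w$ satisfying (4). Put $u(i)=w(i)/|w(i)|$ on $Z$, and let $a=\langle w,\xi\rangle/\sum_i|w(i)|>0$. By Lemma 8(a), some $h\in G$ satisfies

$$\langle u(i),\xi(i)+h(i)\rangle=a\qquad\text{for }i\in Z.$$

Scale $z$ so that $\|z\|^2=a$. Since $z(i)\perp u(i)$ on $Z$,

$$|u(i)-t\xi(i)-th(i)-\sqrt t\,z(i)|^2\leq1-at+O(t^{3/2})\qquad\text{for }i\in Z. \tag{11}$$

If $g\in G$ and $|u(i)-g(i)|\leq1$ on $Z$, then $|g(i)|^2\leq2\langle u(i),g(i)\rangle$ there. Consequently

$$\sum_{i\in Z}|w(i)|\,|g(i)|^2\leq2\langle w,g\rangle=0, \tag{12}$$

so $g|_Z=0$. For $s=1$ we may therefore take $J=Z$ and $g_t=th+\sqrt t\,z$.

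For $s\geq2$, apply the lemma inductively to $G/Z$, the restriction of $z$, and $s-1$. This gives $J'\subset I\setminus Z$, unit vectors on $J'$, a constant $c'$, and functions $g'_t$, which we extend by zero on $Z$. Put

$$J=Z\cup J',\qquad g_t=th+\sqrt t\,z+g'_{\sqrt t}.$$

Property (a) follows from (12) and the induction hypothesis. Property (b) holds on $Z$ by (11), and on $J'$ its left side is at most $1-c'\sqrt t+O(t)$. Finally, $g_t\to0$ and

$$\max_{i\in J'}|g_t(i)|\geq c't^{2^{-s}}-O(\sqrt t),$$

which gives (c) because $s\geq2$. ∎

**THEOREM 10.** *Let $G$ be complex or componentwise, and let $\alpha\geq1$. The following statements are equivalent.*

(i) *$\alpha\geq2^{d(G)}$.*

(ii) *Hoffman's error bound* (8) *holds with one constant for all consistent systems* (7).

(iii) *$P_G$ is uniformly Hausdorff strongly unique of order $\alpha$.*

(iv) *$P_G(f)$ is Hausdorff strongly unique of order $\alpha$ for each $f$.*

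*Proof.* Theorem 6 gives (i) ⇒ (ii), the computation (10) gives (ii) ⇒ (iii), and (iii) ⇒ (iv) is immediate.

(iv) ⇒ (i). We may assume that $d=d(G)\geq1$. Choose $\xi$ that cannot be interpolated on the first block of a longest chain, and apply Lemma 9 with $s=d$. Let $f=u$ on $J$ and $f=0$ elsewhere. By Lemma 9(a), $\operatorname{dist}(f,G)=1$ and every best approximation vanishes on $J$. By (b) and (c), for small $t$,

$$\|f-g_t\|\leq1+t\|\xi\|,\qquad\operatorname{dist}(g_t,P_G(f))\geq ct^{2^{-d}}. \tag{13}$$

Inserting these estimates in (1) and letting $t\to0$ gives $\alpha\geq2^d$. ∎

*Example.* Let $G\neq\{0\}$, and let $k$ be the largest integer with $km<n$. Suppose that $G$ satisfies the generalized Haar condition: arbitrary data can be interpolated at any $k$ points, and no nonzero element has more than $k$ zeros. A block $B$ then has more than $k$ points, so $G/B=\{0\}$ and $d(G)\leq1$. Thus the strong unicity of order 2 in [1] is uniform on a finite set.

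*Example.* Let $G$ consist of the continuous, complex-valued, piecewise linear functions on $N$ adjacent intervals, restricted to a finite set of interior points with at least three in each interval. The points of the successive intervals form a chain of length $N$. The complex dimension of $G$ is $N+1$. In any chain, the first block uses at least two of these dimensions, and each later block uses at least one. Hence $d(G)=N$, and the least order valid for all $f$ is $2^N$.

For scalar complex functions, the extremal $f$ can usually be chosen to have a unique best approximation. This identifies the subspaces in which the phenomenon found in [7] occurs.

**COROLLARY 11.** *Let $G$ be a complex subspace of $C(I,\mathbb{C})$ containing no nonzero function supported at one point, and let $\alpha\geq1$. Then* (1) *holds for each $f$ with a unique best approximation if and only if $\alpha\geq2^{d(G)}$.*

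*Proof.* Only necessity, with $d(G)\geq1$, needs proof. Take $J,u,g_t$ as in the proof of Theorem 10, and let $t$ run through a sequence tending to zero.

If $J\neq I$, then $G/J$ is a proper subspace of $C(I\setminus J,\mathbb{C})$. Choose a nonzero $w\perp G/J$ with minimal support $Z$. Then $(G/J)|_Z$ is the complex hyperplane orthogonal to $w$. By subtracting from $g_t$ an element of $G$ that vanishes on $J$ and has norm $O(\|g_t\|)$, we can arrange that $g_t=\tau_tw/|w|$ on $Z$, with complex numbers $\tau_t\to0$.

Along a subsequence, $\operatorname{Re}(\bar\omega\tau_t)\geq|\tau_t|/2$ for some $\omega$ with $|\omega|=1$. Put $u=\omega w/|w|$ on $Z$. Then $|u-g_t|\leq1$ on $Z$ for small $t$. The argument of (12), applied to $\omega w$, extends Lemma 9(a) to $J\cup Z$.

Repeating this step, we reach $J=I$. Then $f=u$ has $P_G(f)=\{0\}$ and satisfies (13) along a sequence. ∎

The next theorem treats all real subspaces of a given dimension. Its example is a version of the familiar system $x_j^2\leq x_{j-1}$ (cf. [12, 14]).

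**THEOREM 12.** *Let $m\geq2$, $0<n<mr$, and $s=\min\{n,r,mr-n\}$. For every $n$-dimensional subspace $G$, $P_G$ is uniformly Hausdorff strongly unique of order $2^s$. For some such $G$ and some $f$,* (1) *fails for every $\alpha<2^s$.*

*Proof.* The first assertion follows from (3) and Corollary 7.

For the second, let $I=\{1,\dots,r\}$. Require the first two components of $g(j)$ to have the form $(x_{j-1},x_j)$ for $1\leq j\leq s$, where $x_0=0$ and $x_1,\dots,x_s$ are free. Of the other $mr-2s$ coordinates, leave $n-s$ free and set the rest equal to zero. This defines an $n$-dimensional subspace $G$.

Let $f(j)=(1,0,\dots,0)$ for $j\leq s$ and $f(j)=0$ otherwise. If $\|f-g\|\leq1$, then $(1-x_{j-1})^2+x_j^2\leq1$ for $j\leq s$, so all $x_j$ vanish. In particular, $\operatorname{dist}(f,G)=1$. For $0<t<1$, take $x_j=t^{2^{-j}}$ for $j\geq1$, with the other free coordinates zero. Then $\|f-g\|^2=1+t$, while $\operatorname{dist}(g,P_G(f))\geq t^{2^{-s}}$. ∎

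*Remark.* The order is printed as $2^{m+1}$ in [2, Theorem 10]. The case $m=2$, $n=r=4$ above requires order 16. That statement is correct if $m$ is replaced by the number $r$ of inequalities.

## 5. ABADIE'S CONSTRAINT QUALIFICATION VERSUS UNIFORM STRONG UNICITY OF ORDER ONE

Let $G$ again be any real subspace, and let $f\notin G$. The set $P_G(f)$ is the solution set in $G$ of

$$|f(i)-g(i)|^2-\operatorname{dist}(f,G)^2\leq0\qquad\text{for }i\in I.$$

We say that *Abadie's constraint qualification holds for $f$* if, at every solution, the normal cone of $P_G(f)$ in $G$ is generated by the gradients of the active constraints. Put

$$E(f-g)=\{i:|f(i)-g(i)|=\|f-g\|\},\qquad J(f)=\bigcap_{g\in P_G(f)}E(f-g).$$

**LEMMA 13** [2, Theorem 14]. *Let $f\notin G$ and $g^*\in P_G(f)$. Each of the following is equivalent to Abadie's constraint qualification for $f$.*

(a) *$P_G(f)$ is Hausdorff strongly unique of order 1.*

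(b) *$\max_{i\in J(f)}\langle f(i)-g^*(i),g(i)\rangle>0$ for all $g\in G$ with $g|_{J(f)}\neq0$.*

Call a nonempty set $B$ a *reference* for $f$ if, for some $g^*\in P_G(f)$ and $e=f-g^*$, we have $B\subset E(e)$ and there are $\theta_i>0$ with

$$\sum_{i\in B}\theta_i\langle e(i),g(i)\rangle=0\qquad\text{for }g\in G. \tag{14}$$

Conditions on the size of such sets are known from the study of stable strong unicity in the linear and complex settings [4, 10]. The next theorem does not require uniqueness.

**THEOREM 14.** *For $f_0\notin G$, the following statements are equivalent.*

(i) *Abadie's constraint qualification holds for all $f$ in a neighborhood of $f_0$.*

(ii) *For every reference $B$ for $f_0$, with $e$ as in* (14), *$\max_{i\in B}\langle e(i),g(i)\rangle>0$ for all $g\in G$ with $g|_B\neq0$.*

(iii) *Every reference $B$ for $f_0$ satisfies $\rho(B)<|B|$.*

(iv) *Inequality* (1) *holds with $\alpha=1$ and one $\gamma>0$ for all $f$ in a neighborhood of $f_0$.*

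*Proof.* (i) ⇒ (ii). Given $B$ and $e=f_0-g^*$, let $f=g^*+e$ on $B$ and $f=g^*+(1-\tau)e$ elsewhere, where $\tau>0$ is small. If $g\in G$ and $\|f-g^*-g\|\leq\|e\|$, then (14) gives

$$0\geq\sum_{i\in B}\theta_i\bigl(|e(i)-g(i)|^2-|e(i)|^2\bigr)=\sum_{i\in B}\theta_i|g(i)|^2.$$

Hence $g^*\in P_G(f)$ and $J(f)=B$. Now apply Lemma 13.

(ii) ⇒ (iii). The map $g|_B\mapsto(\langle e(i),g(i)\rangle)_{i\in B}$ is injective by (ii), and its range lies in a hyperplane by (14).

(iii) ⇒ (iv). For given $f$ and $y\in G$, define functionals on $G$ by $\ell_i(g)=\langle y(i)-f(i),g(i)\rangle$, and measure them in the norm dual to $\|\cdot\|_2$. We claim that there is $\eta>0$ such that

$$\Bigl\|\sum_{i\in J}\mu_i\ell_i\Bigr\|\geq\eta\sum_{i\in J}\mu_i\qquad\text{for all }\mu_i\geq0, \tag{15}$$

whenever $\|f-f_0\|\leq\eta$, $\|f-y\|\leq\operatorname{dist}(f,G)+\eta$, $J\subset E(f-y)$, and the $\ell_i$, $i\in J$, are linearly independent.

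Otherwise take counterexamples with $\eta\to0$ and $\sum\mu_i=1$. Along a subsequence, $J$ is fixed, the $\mu_i$ converge, and $y$ tends to an element of $P_G(f_0)$. The support $B\subset J$ of the limiting multipliers is a reference for $f_0$. Linear independence along the sequence gives $\rho(B)\geq|B|$, contrary to (iii). This proves the claim.

Now let $\|f-f_0\|\leq\eta$, $R=\operatorname{dist}(f,G)$, $x\in G$, and $\varepsilon=\|f-x\|-R>0$. Define $y$ and $v$ as in the proof of Theorem 6, without scaling, with all $R_i=R$ and $0<\tau<\min\{\varepsilon,\eta\}$. Then $\|f-y\|=R+\tau$. By Carathéodory's theorem for cones, we can choose the multipliers in (9) so that the $\ell_i$ with $\mu_i>0$ are linearly independent. Thus $\sum\mu_i\leq1/\eta$ by (15). For these indices, the Cauchy–Schwarz inequality gives $\ell_i(v)\leq(R+\tau)\varepsilon$. Therefore

$$\|x-y\|\leq\|v\|_2=\sum_i\mu_i\ell_i(v)\leq\frac{\|f_0\|+2\eta}{\eta}\,\varepsilon.$$

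Letting $\tau\to0$ proves (iv).

(iv) ⇒ (i). This follows from Lemma 13. ∎

*Remark.* Abadie's constraint qualification for $f_0$ alone does not imply (iv). If $f_0=(1,-1,\mathbf{i},-\mathbf{i})$ is approximated by complex constants, then Lemma 13(b) holds. However, the first two points form a reference $B$ with $\rho(B)=|B|=2$.

**COROLLARY 15.** *For any real subspace $G$, $P_G$ is uniformly Hausdorff strongly unique of order 1 if and only if Abadie's constraint qualification holds for every $f\notin G$.*

*Proof.* Necessity follows from Lemma 13. For sufficiency, cover the compact set $\{f:\|f\|=\operatorname{dist}(f,G)=1\}$ by finitely many neighborhoods as in Theorem 14(iv). This gives one constant $\gamma\leq1$ on that set. Every $f\notin G$ is carried into the set by subtracting a best approximation and scaling, and these operations preserve (1). For $f\in G$, (1) holds with any $\gamma\leq1$. ∎
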